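\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Heavy}{\mathsf{Heavy}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\parag}[1]{\smallskip\noindent\emph{#1}}

\title{Refuting and Verifying Differential Privacy of Time-Bounded\\ Algebraic Programs, up to Slack, in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
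Published automated methods for checking differential privacy (DP) of programs over the reals are either incomplete or confined to narrow classes, such as programs with finitely many inputs and outputs. We study programs that branch, compute with $+,-,\times,/$ and square roots, sample uniform, Laplace or Gaussian noise, read unbounded real inputs and return exact real outputs. Their running time must be bounded, or have an exponential tail, uniformly in the input, with the bound given in unary. We prove three results. (1)~The least $\delta$ for which such a program is $(\eps,\delta)$-DP can be computed to $b$ bits in space polynomial in $b$ and the instance size. This refutes every false DP claim and verifies every true claim that has slack in $\delta$. (2)~Given an inverse-polynomial relative gap in $e^\eps$ and $\delta$, where $\delta$ may be exponentially small, refutation reduces in randomized polynomial time to one $\exists\forall$ sentence of real arithmetic. (3)~When the program and the similarity relation use linear arithmetic, this gap problem is $\Sigma_2^p$-complete under randomized reductions. All three results rest on a formula that recovers the output density from the points at which a fibre of the program crosses a fixed grid in the space of noise values. Its error bound does not depend on the inputs or on how ill-conditioned the program is.
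\end{abstract}

\section{Introduction}\label{sec:intro}

\parag{Differential privacy.} A randomized program is $(\eps,\delta)$-DP~\cite{DR14} if its output distributions on any two similar inputs $x^1,x^2$ satisfy
\begin{equation}\label{eq:dp}
\mu_{x^1}(A)\le e^\eps\mu_{x^2}(A)+\delta
\end{equation}
for all Borel sets $A$. The case $\delta=0$ is called $\eps$-DP. The least admissible $\delta$, viewed as a function of $\eps$, is the \emph{privacy profile} of the program~\cite{BBG18}. An algorithm that computes the profile can be used both to refute privacy claims and to verify them.

\parag{Automated reasoning about privacy.} Checking DP is undecidable for general programs~\cite{BCJSV20}. Chatterjee, Goharshady and \v{Z}ikeli\'c~\cite{CGZ26} recently gave a refutation method, SuperDP, for programs with polynomial arithmetic and continuous noise. It replaces the event $A$ by a polynomial function of the outputs and bounds the two expectations of this function by polynomial super- and submartingales. For a fixed degree, the search becomes one polynomial-size sentence of real arithmetic, which can be solved in PSPACE. The method is guaranteed to succeed when a polynomial witness exists and the supporting invariant is compact. Its authors leave open the extension to $(\eps,\delta)$-DP, to verification, and to non-polynomial arithmetic.

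Their result raises a basic question. Are the short sentence and the PSPACE bound bought by giving up completeness, or does the privacy problem itself have this complexity?

\parag{Limitations of previous approaches.} We know of no published method that has all of the following properties.
\begin{enumerate}
\item \emph{Real inputs, real outputs and nonlinear arithmetic.} The procedures of~\cite{BCJSV20,BCSV25} need finite input and output domains. Bhusal et al.~\cite{BCSV25} name real domains and nonlinear functions as future work.
\item \emph{Completeness.} SuperDP and CheckDP~\cite{WDKZ20} accept real inputs and outputs, but neither is guaranteed to find a violation that exists.
\item \emph{A complexity bound for the problem itself.} Such bounds are known for Boolean programs~\cite{GNP20,BGG22} and for a restricted automaton model~\cite{CSV21}. The Boolean arguments sum over all outputs, which has no direct analogue for a continuum of outputs.
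\end{enumerate}

\parag{Our contributions.} We show that, for time-bounded programs, completeness is available within PSPACE. We also show that one quantifier alternation suffices for a short sentence that is complete up to a gap. The results concern programs with algebraic operations and uniform, Laplace or Gaussian noise, together with a semialgebraic similarity relation and a unary time bound (Section~\ref{sec:prelims}).
\begin{enumerate}
\item \emph{Theory: a finite formula for the privacy profile.} After an arbitrarily small smoothing of the output, the output density is close in $L^1$ to a sum of singly exponentially many inverse Jacobians. One grid works for all real inputs and all smoothing widths (Theorems~\ref{thm:density} and~\ref{thm:formula}).
\item \emph{Automation: polynomial space and a single query.} The profile can be computed to $b$ bits in polynomial space (Theorem~\ref{thm:pspace}). With an inverse-polynomial relative gap, refutation reduces in randomized polynomial time to one $\exists\forall$ sentence over the reals (Theorem~\ref{thm:sentence}). No template, degree bound or invariant is needed.
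\item \emph{Exact complexity for linear arithmetic.} Here near-optimal counterexamples have polynomial bit length, and the program can be compiled into a Boolean circuit with almost the same profile. The gap problem is $\Sigma_2^p$-complete under randomized reductions (Theorems~\ref{thm:linear} and~\ref{thm:hard}). This class contains Noisy Max and the Sparse Vector Technique for each given number of queries.
\end{enumerate}

\section{Overview}\label{sec:overview}

It is natural to try rounding the program to finitely many bits and then applying the Boolean theory. Two examples show what goes wrong. In both, the input is a secret bit $\beta$, the variable $u$ is uniform on $[0,1)$, and $t=2^{-2^k}$ is obtained from $1/2$ by $k$ squarings.

\begin{example}[Rounding the output hides a violation]\label{ex:parabola}
The program returns $(u,\,u^2+\beta t)$. Its two output distributions lie on disjoint parabolas, so it is not $(\eps,\delta)$-DP for any $\delta<1$. Yet the two outputs, rounded down to $p$ bits, differ with probability at most $(2^p+1)\sqrt t$. The violation is almost invisible unless $p$ is exponential in $k$.
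\end{example}

\begin{example}[Rounding the noise creates a violation]
The program returns $u+\beta t$ modulo $1$, and is perfectly private. If $u$ is drawn with $p<2^k$ bits, the two supports become disjoint. The same effect underlies Mironov's floating-point attack~\cite{Mir12}.
\end{example}

Keeping exponentially many bits of both noise and output leaves doubly exponentially many cases. Moreover, $t$ could be a real input, with no lower bound at all.

\parag{Our approach: exact outputs and a grid along the fibres.} We view a program as a map $F$ from uniform noise in $[0,1)^N$ to $\R^m$. We add uniform noise of width $\sigma$ to each output and treat $\sigma$ as one more real unknown, so it never has to be written down. The output then has a density. Its value at $y$ is an integral over the \emph{fibre} $F^{-1}(y)$, a set of codimension $m$.

We keep $y$ exact and replace this integral by a sum over the points at which the fibre crosses the $m$-dimensional faces of a grid. At each point we count only faces in the direction selected by Gaussian elimination with pivoting. Relative to that direction the fibre has slope at most $2^m$. The slope is a bounded semialgebraic function, so it cannot oscillate much. We show that this alone controls the error. The size of the Jacobian never enters, and a mesh of $2^{-\poly}$ suffices.

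\begin{example}
For Example~\ref{ex:parabola} we get $F(u,v_1,v_2)=(u+\sigma v_1,\ u^2+\beta t+\sigma v_2)$. If $\sigma\le t/4$, the two supports remain disjoint. Each is a strip of doubly exponentially small width. However, a typical fibre is a curve of length about $1$ in the noise cube, and a coarse grid resolves it.
\end{example}

\parag{Automation.} The resulting estimate of the profile depends on the inputs only through the signs of exponentially many polynomials in polynomially many variables. The realizable sign patterns can be enumerated in polynomial space. To obtain a short sentence, we subsample the exponential sums with a hash function. A lower bound on the first density then becomes an existential statement, and an upper bound on the second becomes a universal one.

\parag{Novelty and limitations.} The main new ingredient is Theorem~\ref{thm:density}, with its uniformity in all real parameters. The algorithms combine it with known tools, credited in Section~\ref{sec:related}. The results have the following limitations.
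\begin{enumerate}
\item \emph{Slack.} We do not decide the case in which $\delta$ equals the profile exactly. In particular, we refute pure $\eps$-DP whenever it fails, but we verify only $(\eps,2^{-b})$-DP when it holds.
\item \emph{Program class.} Unbounded integer inputs and arrays of unbounded length are not covered.
\item \emph{Tightness and practice.} Our bounds match only for linear arithmetic. We have not implemented the algorithms, and the polynomials in our bounds are large.
\end{enumerate}

\section{Preliminaries}\label{sec:prelims}

We write $a_+=\max(a,0)$. The norm of a finite signed measure is $\|\nu\|=\sup_{|\varphi|\le1}\int\varphi\,d\nu$. Each occurrence of $\poly$ stands for a fixed polynomial that does not depend on the instance. When it has no argument, the argument is the size of the instance, including its unary parameters.

\subsection{Probabilistic Programs}

We consider imperative programs with finitely many real variables, given for instance as probabilistic control-flow graphs~\cite{CGZ26}. An \emph{algebraic program} $\cC$ builds expressions from rational constants with $+,-,\times,/$ and $\sqrt{\cdot}$. By convention $a/0=0$, and $\sqrt a=0$ for $a\le0$. Guards are Boolean combinations of comparisons. The program may sample from the uniform distribution on $[0,1)$ and from the standard Laplace and Gaussian distributions. Other means and scales, and biased coins, are obtained by arithmetic and may depend on the state. There are $m\ge1$ output variables, and $\mu_x$ is their distribution on input $x$.

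The \emph{similarity relation} $\Phi(x^1,x^2)$ is a Boolean combination of polynomial inequalities with rational coefficients. It includes any restriction on the inputs. An instance is \emph{linear} if all expressions in $\cC$ and $\Phi$ are affine.

\begin{definition}[Time-bounded programs]
A program is \emph{$T$-bounded} if, on every input and for every integer $j\ge1$, it runs for more than $jT$ steps with probability at most $2^{-j}$.
\end{definition}

This covers programs that always stop within $T$ steps, and also unbounded loops such as a geometric sampler. It corresponds to the termination requirements in conditions (C1) and (C4) of~\cite{CGZ26}, with constants independent of the input.

\parag{Circuits.} A \emph{circuit} is a straight-line program with rational constants, the operations above, and gates $\mathrm{sel}(a,a',a'')$ that return $a'$ if $a>0$ and $a''$ otherwise. It is \emph{linear} if it uses only affine operations and $\mathrm{sel}$. Linear circuits can simulate Boolean circuits. By introducing a variable for each gate, any condition computed by a circuit can be written as an existential formula of polynomial size and bounded degree.

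A \emph{branch} $\pi$ fixes the outcome of every test: $a>0$ at selection and square-root gates, and $a\ne0$ at divisions by $a$. Let $B_\pi$ be the set of arguments that follow $\pi$. Freezing the tests turns a circuit $F$ into a map $F_\pi$ that is smooth on an open set containing $B_\pi$ and agrees with $F$ on $B_\pi$. At points of $B_\pi$ we \emph{define} $DF$ to be the Jacobian matrix of $F_\pi$ in the noise variables. By the chain rule, a circuit of polynomial size computes $DF$.

\subsection{Differential Privacy}

As in~\cite{GNP20}, the budget is given as a rational number $\kappa=e^\eps\ge1$. Put
\[
D_\kappa(\mu,\nu)=\sup_A\big(\mu(A)-\kappa\nu(A)\big),\qquad
\delta_\cC(\kappa)=\sup_{\Phi(x^1,x^2)}D_\kappa(\mu_{x^1},\mu_{x^2}),
\]
where an empty supremum is $0$. Thus $\cC$ is $(\eps,\delta)$-DP exactly when $\delta_\cC(e^\eps)\le\delta$. We use three standard facts.
\begin{itemize}
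\item[(D1)] $D_\kappa(\mu,\nu)$ is the supremum of $\int f\,d\mu-\kappa\int f\,d\nu$ over continuous $f\colon\R^m\to[0,1]$. For densities $\rho_1,\rho_2$ it equals $\int(\rho_1-\kappa\rho_2)_+$.
\item[(D2)] Applying the same randomized map to $\mu$ and $\nu$ does not increase $D_\kappa$.
\item[(D3)] $|D_\kappa(\mu,\nu)-D_\kappa(\mu',\nu')|\le\|\mu-\mu'\|+\kappa\|\nu-\nu'\|$.
\end{itemize}
The first part of (D1) is the expectation mismatch of~\cite{CGZ26}, restricted to $f\le1$ so that it also accounts for $\delta$.

\parag{Problem statement.} An instance consists of an algebraic program $\cC$, a unary number $T$ such that $\cC$ is promised to be $T$-bounded, a relation $\Phi$, and $\kappa$ in binary.
\begin{itemize}
\item \textsc{Profile}: given also $b$ in unary, compute $\delta_\cC(\kappa)$ to within $2^{-b}$.
\item \textsc{Gap}: given also a rational $\delta\in(0,1)$ in binary and $\eta=1/q$ with $q\ge1$ in unary, accept if $\delta_\cC((1+\eta)\kappa)>(1+\eta)\delta$ and reject if $\delta_\cC(\kappa)\le\delta$.
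\end{itemize}

\begin{remark}
Termination on every input would not be enough. Consider a program that simulates a counter machine for at most $x$ steps, and reveals a secret bit if the machine has halted. Its profile is $1$ if the machine ever halts and $0$ otherwise.
\end{remark}

\section{A Finite Formula for the Privacy Profile}\label{sec:formula}

\subsection{Background: Real Algebraic Geometry}

A \emph{sign condition} of a family of polynomials prescribes a sign in $\{-1,0,1\}$ for each member. We identify it with the set of points that satisfy it. Below, $r,d\ge2$.
\begin{itemize}
\item[(F1)] \emph{Quantifier elimination}~\cite[Theorem~1.2]{Ren92}. Consider a formula with a bounded number of quantifier blocks, $k$ variables, and $r$ real polynomials of degree at most $d$. It defines a union of sign conditions of $(rd)^{\poly(k)}$ polynomials of degree $(rd)^{\poly(k)}$, whatever its coefficients. If the formula has length $\ell$, bounded degree and rational coefficients, this description has length $2^{\poly(\ell)}$. It is computable in parallel time $\poly(\ell)$, and hence bit by bit in space $\poly(\ell)$.
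\item[(F2)] \emph{Sign conditions}~\cite{BPR06,Ren92}. The sign conditions of $r$ polynomials of degree at most $d$ on $\R^k$ have $(rd)^{O(k)}$ connected components in total. For integer coefficients of $\ell$ bits, the nonempty ones can be enumerated in work space $\poly(k,\log(rd\ell))$; see~\cite[Theorem~1]{KP09}. A real algebraic point in each can be found in time $\poly(\ell)(rd)^{\poly(k)}$.
\item[(F3)] \emph{Thom's lemma}~\cite{BPR06,CR88}. If a finite family of univariate polynomials is closed under differentiation, each of its sign conditions is empty, a point, or an open interval.
\end{itemize}

\subsection{Output Densities from a Grid}

Let $G(x,\omega')$ be a circuit with noise $\omega'\in[0,1)^n$, $n\ge1$, and $m$ outputs. For $\sigma>0$ put
\[
F(\omega)=G(x,\omega')+\sigma\omega'',\qquad \omega=(\omega',\omega'')\in[0,1)^N,\quad N=n+m.
\]
For $\theta=(x^1,x^2,\sigma)$, let $F_i$ be this map on input $x^i$. Let $d_\kappa(\theta)$ be the divergence $D_\kappa$ between the laws of $F_1(\omega)$ and $F_2(\omega)$ for uniform $\omega$. We call $\theta$ \emph{admissible} if $\Phi(x^1,x^2)$ holds and $\sigma>0$.

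\begin{lemma}[Reduction to circuits, proof in Appendix~\ref{app:circuit}]\label{lem:circuit}
Given a $T$-bounded algebraic program $\cC$, a rational $\bar\kappa\ge1$ and a dyadic $\gamma\in(0,1)$, one can construct a circuit $G$ in time polynomial in $|\cC|$, $T$, $\log\bar\kappa$ and $\log(1/\gamma)$ with the following property. For all inputs and all $\kappa\in[1,\bar\kappa]$, the limit of $d_\kappa(x^1,x^2,\sigma)$ as $\sigma\to0$ equals its supremum over $\sigma>0$, and lies within $\gamma$ of $D_\kappa(\mu_{x^1},\mu_{x^2})$. If $\cC$ is linear, so is $G$.
\end{lemma}

The matrix $DF$ contains the block $\sigma I$, so it has rank $m$ everywhere. We run Gaussian elimination on it row by row. In each row, after the earlier pivot columns have been cleared, the pivot is the first entry of largest absolute value. Let $S(\omega)$ be the set of pivot columns, and put $J(\omega)=|\det(DF)_{S(\omega)}|>0$. Both are computed by circuits of polynomial size.

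Let $R$ be the matrix of reduced rows, each divided by its pivot. Its entries lie in $[-1,1]$, and for $S=S(\omega)$ the matrix $R_S$ is unitriangular in pivot order. Since $(DF)_S^{-1}DF=R_S^{-1}R$, back substitution shows that
\begin{equation}\label{eq:slope}
\text{every entry of }(DF)_{S(\omega)}^{-1}\,DF\text{ has absolute value at most }2^m.
\end{equation}

\begin{definition}[Faces and weights]
Let $h\le1/2$ be a power of two. A \emph{face} $c$ is given by a set $S_c$ of $m$ coordinates and a point $e\in\{0,h,\dots,1-h\}^N$. It consists of the points $\omega$ with $\omega_j\in[e_j,e_j+h)$ for $j\in S_c$ and $\omega_j=e_j$ for $j\notin S_c$. For $y\in\R^m$ put
\[
w_c(y)=\max\{1/J(\omega):\ \omega\in c,\ S(\omega)=S_c,\ F(\omega)=y\},\qquad W(y)=\sum_c w_c(y),
\]
where an empty maximum is $0$.
\end{definition}

The maximum ranges over finitely many points. Indeed, on each branch they form a semialgebraic set, and each of them is isolated by the inverse function theorem. For $t>0$, the statement $w_c(y)\ge t$ is an existential formula of polynomial size.

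\begin{theorem}[Uniform density formula, proof in Appendix~\ref{app:density}]\label{thm:density}
Let $G$ have size $s$. For every real input $x$, every $\sigma>0$ and every mesh $h$, the density $\rho$ of $F(\omega)$ satisfies
\[
\int_{\R^m}\big|\rho(y)-h^nW(y)\big|\,dy\ \le\ 2^{\poly(s)}\,h .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Fix the pivot set, and slice the noise cube by fixing the other $n$ coordinates. Moving from one slice to the next along the fibres does not change the output. So the output law of a slice changes only through the divergence of the vector field that generates this motion. By~\eqref{eq:slope} the field is bounded, and since it is semialgebraic its divergence has total mass $2^{\poly(s)}$. The integral over slices can therefore be replaced by a Riemann sum. On each slice the density is a sum of inverse Jacobians, and Thom's lemma shows that most faces contribute at most one term to it.
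\end{proof}

\subsection{From Densities to the Profile}

Fix $\theta$. Write $w^i_c$ and $W_i$ for the weights of $F_i$, and $Z$ for the number of faces. Put
\[
g_\kappa(y)=\big(1-\kappa W_2(y)/W_1(y)\big)_+ ,
\]
with $g_\kappa(y)=0$ if $W_1(y)=0$. By (D1) and Theorem~\ref{thm:density}, the mean of $g_\kappa(F_1(\omega))$ is close to $d_\kappa(\theta)$. However, $g_\kappa$ involves sums of exponentially many algebraic functions, which are too complex for (F1). We therefore round it so that it depends only on comparisons between two weights.

Let $\tau\le1$ be a power of two. The \emph{type} of $y$ records the truth values of all comparisons
\[
w^i_c(y)\ge r\,w^1_{c'}(y),\qquad i\in\{1,2\},\quad c,c'\text{ faces},\quad r\in\{\tau,2\tau,\dots,Z\}.
\]
If $W_1(y)=0$, put $\hat g_\kappa(y)=0$. Otherwise let $w^*=\max_cw^1_c(y)$. Round each number $\min(Z,w^i_c(y)/w^*)$ down to a multiple of $\tau$, let $P_i$ be the sum of the results over $c$, and put $\hat g_\kappa(y)=(1-\kappa P_2/P_1)_+$. The type of $y$ determines $\hat g_\kappa(y)$.

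Finally, take a second grid $\cA=\{0,h',\dots,1-h'\}^N$. Put $y_a=F_1(a)$ for $a\in\cA$, and
\[
\Delta_\kappa(\theta)=\frac1{|\cA|}\sum_{a\in\cA}\hat g_\kappa(y_a).
\]
The \emph{pattern} of $\theta$ is the list of the types of all the $y_a$. It determines $\Delta_\kappa(\theta)$.

\begin{theorem}[Finite formula, proof in Appendix~\ref{app:formula}]\label{thm:formula}
Let $G$ have size $s$, let $\bar\kappa\ge1$ and $\gamma\in(0,1)$, and put $\ell=s+\log\bar\kappa+\log(1/\gamma)$. There are $h,\tau,h'\ge2^{-\poly(\ell)}$, computable in time $\poly(\ell)$, such that the following hold for all $\theta$ with $\sigma>0$ and all $\kappa\in[1,\bar\kappa]$.
\begin{enumerate}
\item $|g_\kappa(y)-\hat g_\kappa(y)|\le\gamma$ for all $y$.
\item $|\Delta_\kappa(\theta)-d_\kappa(\theta)|\le\gamma$.
\item Each truth value in the pattern is given by a formula in $\theta$ of length $\poly(\ell)$, with bounded degree and a bounded number of quantifier blocks. At most $2^{\poly(\ell)}$ patterns occur.
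\end{enumerate}
\end{theorem}

\section{Algorithms for Refutation and Verification}\label{sec:algo}

\subsection{The Privacy Profile in Polynomial Space}

\parag{Algorithm outline.} Put $\gamma=2^{-b-3}$ and $\bar\kappa=\kappa$. The algorithm has four steps. Objects of exponential length are never stored, and their bits are recomputed when needed.

\parag{Step 1: Compilation.} Build the circuit of Lemma~\ref{lem:circuit}.

\parag{Step 2: Choice of grids.} Compute $h,\tau,h'$ as in Theorem~\ref{thm:formula}.

\parag{Step 3: Quantifier elimination.} Apply (F1) to each formula of the pattern, and to the formula for admissibility. Collect the resulting polynomials in $\theta$.

\parag{Step 4: Maximization.} Enumerate the nonempty sign conditions of these polynomials. For each admissible one, evaluate $\Delta_\kappa$ with every summand rounded to a multiple of $\gamma$. Return the largest value, or $0$ if there is none.

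\begin{theorem}[Polynomial space, proof in Appendix~\ref{app:algo}]\label{thm:pspace}
\textsc{Profile} can be solved in polynomial space. If $\Phi$ is satisfiable, one can also compute, in exponential time, similar real algebraic inputs with $D_\kappa(\mu_{x^1},\mu_{x^2})\ge\delta_\cC(\kappa)-2^{-b}$.
\end{theorem}

\begin{corollary}[Soundness and completeness]
There is a procedure that, given an instance and a rational $\delta\in[0,1]$, never gives a wrong answer to whether $\cC$ is $(\eps,\delta)$-DP, and answers whenever $\delta\ne\delta_\cC(e^\eps)$. Its space is polynomial in the input size and in $\log(1/|\delta-\delta_\cC(e^\eps)|)$. In particular, it refutes every false claim of $\eps$-DP or $(\eps,\delta)$-DP.
\end{corollary}

\begin{proof}
Solve \textsc{Profile} for $b=1,2,\dots$ until the result differs from $\delta$ by more than $2^{-b}$.
\end{proof}

\subsection{Refutation by One Sentence of Polynomial Size}

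We now replace the exponential sums by short certificates. Let $I$ be a set of bit strings of equal length, and let $U\colon I\times\{1,\dots,2L\}\to(0,2]$. Call a vector $p\in[0,\infty)^I$ \emph{$U$-heavy} if there are $L$ distinct pairs $(c,j)$ with $p_c\ge U(c,j)$.

\begin{lemma}[Weighted counting, proof in Appendix~\ref{app:algo}]\label{lem:hash}
Let $0<\xi\le1$ and $2^B\ge4|I|/\xi$. Let $\mathcal V\subseteq[0,\infty)^I$ be a family on which the rounded vector $(\min(2^B,\lfloor2^{B-1}p_c\rfloor))_{c\in I}$ takes at most $\Lambda$ values. Let $k\ge4$ be even and $L\ge72k/\xi^2$. Let the values of $U$ be $k$-wise independent and uniform on $2^{1-B}\cdot\{1,\dots,2^B\}$. Then, with probability at least $1-8\Lambda2^{-k}$, every $p\in\mathcal V$ satisfies
\[
\sum_cp_c\ge1+\xi\quad\Longrightarrow\quad p\text{ is $U$-heavy}\quad\Longrightarrow\quad\sum_cp_c>1-\xi .
\]
\end{lemma}

Given an instance of \textsc{Gap}, let $\gamma$ be the largest power of two that is at most $\eta\delta/16$, and put $\bar\kappa=(1+\eta)\kappa$. Carry out Steps 1 and 2 with these values, and set
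\[
\xi=\frac{\eta}{12},\qquad\kappa_1=\kappa\,\frac{1+\xi}{1-\xi},\qquad\lambda=\Big(1+\frac\eta2\Big)\delta\,|\cA| .
\]
Draw hash functions $U$ for the set of faces and $U'$ for $\cA$, with parameters $L$ and $L'$ fixed in Appendix~\ref{app:algo}. Define
\begin{align*}
\Heavy_i(y,t)&:\quad\text{there are $L$ distinct pairs $(c,j)$ with }w^i_c(y)\ge t\,U(c,j);\\
\Loss(a,v)&:\quad v<1\ \wedge\ \exists t>0.\ \Heavy_1(y_a,t)\wedge\neg\Heavy_2\big(y_a,(1-v)t/\kappa_1\big);\\
\Psi&:\quad\text{there are an admissible $\theta$ and $L'$ distinct pairs $(a,j)$}\\
&\qquad\text{with }\Loss\big(a,\lambda U'(a,j)+\gamma\big).
\end{align*}
Up to small relative errors, $\Heavy_i(y,t)$ says that $W_i(y)\ge t$, and $\Loss(a,v)$ says that $g_\kappa(y_a)>v$. Since $\Heavy_i$ is existential, $\Psi$ is an $\exists\forall$ sentence.

\begin{theorem}[One alternation, proof in Appendix~\ref{app:algo}]\label{thm:sentence}
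Given an instance of \textsc{Gap} and $r$ in unary, the $\exists\forall$ sentence $\Psi$ over $(\R,+,\times,<)$ can be constructed in randomized polynomial time. With probability at least $1-2^{-r}$, both of the following hold.
\begin{enumerate}
\item \emph{(Soundness)} If $\Psi$ is true, then $\delta_\cC(\kappa)>\delta$.
\item \emph{(Completeness)} If $\delta_\cC((1+\eta)\kappa)>(1+\eta)\delta$, then $\Psi$ is true.
\end{enumerate}
\end{theorem}

\begin{remark}
The size of $\Psi$ is polynomial in $\log(1/\delta)$, so violations of exponentially small probability are covered. Also, a recent preprint~\cite{OAI26} places the truth of $\exists\forall$ real sentences in a fixed level of the counting hierarchy. Given that result, a majority vote over the hash functions solves \textsc{Gap} one level higher. Nothing else in this paper depends on~\cite{OAI26}.
\end{remark}

\section{Linear Arithmetic and Lower Bounds}\label{sec:linear}

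Example~\ref{ex:parabola} relies on repeated squaring. With linear arithmetic, the finite formula shows that polynomially many bits suffice throughout.

\begin{theorem}[Linear instances, proof in Appendix~\ref{app:linear}]\label{thm:linear}
The following hold for linear instances, with $b$ given in unary.
\begin{enumerate}
\item \emph{(Short counterexamples)} If $\Phi$ is satisfiable, there are similar rational inputs of polynomial bit length with $D_\kappa(\mu_{x^1},\mu_{x^2})\ge\delta_\cC(\kappa)-2^{-b}$.
\item \emph{(Boolean simulation)} In deterministic polynomial time one can construct a randomized Boolean circuit $\mathcal B$, with a similarity relation given by a Boolean circuit, such that $|\delta_{\mathcal B}(\kappa)-\delta_\cC(\kappa)|\le2^{-b}$.
\item \emph{(Complexity)} \textsc{Gap} reduces in randomized polynomial time to the truth of an $\exists\forall$ quantified Boolean formula.
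\end{enumerate}
\end{theorem}

The matching lower bound uses a simple gadget in the style of~\cite{GNP20}.

\begin{theorem}[Hardness]\label{thm:hard}
Under deterministic reductions, \textsc{Gap} is $\Sigma_2^p$-hard for linear instances, and is also $\exists\R$-hard for general instances. This holds with $\kappa=2$, $\eta=1$ and one output bit.
\end{theorem}

\begin{proof}
Consider a sentence $\exists x\,\forall z\in\{0,1\}^k.\ \phi(x,z)$. The program has input $(x,\beta)$ with $\beta\in\{0,1\}$, and two inputs are similar if they agree on $x$. It draws $z$ uniformly. With probability $1/4$ it returns the truth value of $\neg\phi(x,z)$. With probability $1/4$ it returns that of $\beta=1\wedge z=0$. Otherwise it returns $0$. So it returns $1$ with probability $(p_x+\beta2^{-k})/4\le1/2$, where $p_x=\Pr_z[\neg\phi(x,z)]$.

If the sentence is false, then $p_x\ge2^{-k}$ for all $x$. Changing $\beta$ changes each output probability by a factor of at most $2$, so $\delta_\cC(2)=0$. If the sentence is true, then $p_x=0$ for some $x$, so $\delta_\cC(4)\ge2^{-k-2}$. Take $\delta=2^{-k-4}$. Boolean $x$ and $\phi$ give the first claim. Real $x$ and a polynomial formula $\phi$ give the second.
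\end{proof}

Hence \textsc{Gap} for linear instances is $\Sigma_2^p$-complete under randomized reductions.

\section{Related Work}\label{sec:related}

\parag{Static analysis methods.} SuperDP~\cite{CGZ26} is our starting point. From it we take the setting, the comparison of expectations of a test function, and the aim of a short real-arithmetic encoding in which the two inputs are unknowns. SuperDP is implemented, needs only existential queries, and can exploit loop structure that we unroll. CheckDP~\cite{WDKZ20} searches for randomness alignments and for counterexamples in Laplace programs. Susag and Hsu~\cite{SH26} verify floating-point implementations, whose domains are finite.

\parag{Decidability and complexity.} Barthe et al.~\cite{BCJSV20} decide DP exactly for a class of Laplace programs with finite inputs and outputs. The closest result to ours is that of Bhusal et al.~\cite{BCSV25}. They decide $(\eps,\delta)$-DP for all but finitely many $\delta$, for loop-free linear programs with Gaussian and Laplace noise and finite inputs and outputs. Chadha et al.~\cite{CSV21} handle real input streams of unbounded length in an automaton model, which is incomparable with ours. For Boolean circuits, Gaboardi et al.~\cite{GNP20} place $(\eps,\delta)$-DP in $\mathrm{coNP}^{\#\mathrm P^{\#\mathrm P}}$, and show that approximating the parameters is NP-hard and coNP-hard. Bun et al.~\cite{BGG22} treat Boolean programs with loops. For fixed inputs and $\kappa=1$, our problem is a real-valued version of Statistical Difference~\cite{SV03}.

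\parag{Geometric and counting techniques.} Volumes of definable sets were approximated uniformly in parameters by Koiran~\cite{Koi95} and by Karpinski and Macintyre~\cite{KM97}. Those results handle the probability of a given semialgebraic event, whereas~\eqref{eq:dp} ranges over all Borel events. Integrating over a manifold by intersecting it with affine subspaces goes back to Crofton's formula; see~\cite{BM20} for an algorithmic use. Regularity estimates for vector-valued polynomial images of Gaussian measures appear in~\cite{BKZ18}. They depend on a non-degeneracy bound, which Theorem~\ref{thm:density} has to avoid. Lemma~\ref{lem:grid} is a standard bound of Vitushkin type~\cite{YC04}, and separating roots by signs of derivatives is the Thom encoding of~\cite{CR88}. Lemma~\ref{lem:hash} combines counting by hashing~\cite{Sto83,GS86} with threshold sampling~\cite{DLT07}. Our use of sign-condition enumeration follows~\cite{KP09}.

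\section{Conclusion}

For time-bounded algebraic programs, the privacy profile can be approximated to exponential accuracy in polynomial space, and gap refutation needs only one short $\exists\forall$ sentence. For linear arithmetic, real inputs, continuous noise and exact real outputs add nothing to the complexity of approximating the profile of a Boolean circuit.

Two questions remain. First, our lower bound for nonlinear programs uses only Boolean universal quantifiers, while our upper bound uses real ones, and we do not know which is right. Second, we give no complexity bound for approximating the least $\eps$ for which a program is purely $\eps$-DP, since that value depends on events of arbitrarily small probability.

\appendix

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

Let $\zeta=2^{-j}$, with $j$ fixed below. Stop $\cC$ after $jT$ steps. This changes each $\mu_x$ by at most $2\zeta$ in norm. The stopped program is a polynomial-size circuit in $x$ and $O(jT)$ independent samples, with the program counter kept in $0/1$ variables and updated by $\mathrm{sel}$ gates.

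We next simulate a Laplace or Gaussian sample, with distribution function $P$, from two uniform samples $u,u'$. Cut $[-j,j]$ into intervals of length $\zeta$. The mass outside $[-j,j]$ is $O(\zeta)$. Replacing the density by its mean on each interval also costs $O(\zeta)$, because the density has bounded variation.

The circuit extracts the first $3j$ bits of $u$. By binary search it locates this number among the values of $P$ at the $2j/\zeta+1$ endpoints, evaluating $P$ to $3j$ bits. This is a Boolean computation of size $\poly(j)$. It finds the interval containing $P^{-1}(u)$ unless $u$ is outside $(P(-j),P(j))$ or within $O(2^{-3j})$ of one of those values. These exceptions have probability $O(\zeta)$. The circuit returns the left endpoint plus $\zeta u'$. All of this uses only linear gates.

For every input, the law of the resulting circuit $G$ is within $O(jT2^{-j})$ of $\mu_x$. By (D3), a polynomially large $j$ makes the error in $D_\kappa$ at most $\gamma$.

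By (D2), $d_\kappa(x^1,x^2,\sigma)$ is at most the divergence between the two laws of $G$. As $\sigma\to0$, the expectation of each continuous $f\colon\R^m\to[0,1]$ under $F_i$ tends to its expectation under $G(x^i,\cdot)$. By (D1), the lower limit of $d_\kappa$ is therefore at least that divergence. \qed

\section{Proof of Theorem~\ref{thm:density}}\label{app:density}

Call a set \emph{tame} if it is defined by a formula with a bounded number of quantifier blocks, $\poly(s)$ variables, and $2^{\poly(s)}$ polynomials of degree $2^{\poly(s)}$ with arbitrary real coefficients. By (F1), a tame set is a union of sign conditions of $2^{\poly(s)}$ polynomials of degree $2^{\poly(s)}$. It therefore meets every line in $2^{\poly(s)}$ intervals, where points count as intervals. Below, $x$, $\sigma$ and all other real parameters occur only as coefficients, so no bound depends on them.

\begin{lemma}[Few cubes see a sign change]\label{lem:grid}
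The signs of $r$ polynomials of degree at most $d$, where $r,d\ge2$, are constant on all but a fraction $(rd)^{O(k)}h$ of the closed cubes of the grid of mesh $h$ in $[0,1]^k$.
\end{lemma}

\begin{proof}
By (F2), on any affine subspace the sign conditions have at most $M=(rd)^{O(k)}$ connected components in total. Take a cube on which the signs are not constant. Among its closed faces of all dimensions, let $Q$ be one of least dimension $j\ge1$ on which they are not constant. Let $A$ be the affine span of $Q$.

If $j=1$, the components divide the line $A$ into at most $M$ intervals, and $Q$ contains an endpoint shared by two of them. So $A$ contains at most $2M$ such edges.

If $j\ge2$, the signs are constant on each facet of $Q$. Adjacent facets intersect, so the signs are constant on the whole relative boundary of $Q$. Some other sign condition meets $Q$, and one of its components in $A$ then lies in the relative interior of $Q$. So $A$ contains at most $M$ such faces.

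There are at most $2^k(1/h+1)^{k-1}$ choices of $A$, and each $Q$ lies in at most $2^k$ cubes. This gives at most $2M\,8^kh^{1-k}$ cubes out of $h^{-k}$.
\end{proof}

Fix a set $S$ of $m$ coordinates and write $\omega=(u,z)$, where $u$ consists of the coordinates in $S$. For a branch $\pi$, let
\[
E=\{\omega\in[0,1)^N:\ \omega\text{ follows }\pi,\ S(\omega)=S\},\qquad E_z=\{u:(u,z)\in E\}.
\]
Let $\nu^{\pi,S}_z$ be the image of Lebesgue measure on $E_z$ under $u\mapsto F(u,z)$. The sets $E$ partition the cube, so the law of $F(\omega)$ is
\begin{equation}\label{eq:slices}
\sum_{\pi,S}\int_{[0,1)^n}\nu^{\pi,S}_z\,dz .
\end{equation}

\begin{lemma}[Slices have bounded variation]\label{lem:bv}
Let $\varphi\colon\R^m\to[-1,1]$ be smooth and compactly supported. Along every line parallel to a coordinate axis, the function $H(z)=\int\varphi\,d\nu^{\pi,S}_z$ has pointwise variation at most $K=2^{\poly(s)}$, where $K$ does not depend on $\varphi$.
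\end{lemma}

\begin{proof}
Let $t$ be the coordinate along the line and fix the other coordinates of $z$. We regard $E$ as a subset of $[0,1)^{m+1}$ with coordinates $(u,t)$, so that $H(t)=\int_{E_t}\varphi(F_\pi(u,t))\,du$ for $t\in\R$. On $E$ define the vector field
\[
V=\big(-(D_uF_\pi)^{-1}\partial_tF_\pi,\ 1\big).
\]
The derivative of $F_\pi$ along $V$ is zero, and $|V_i|\le2^m$ for all $i$ by~\eqref{eq:slope}.

\emph{The distributional derivative.} Let $\psi\colon\R\to[-1,1]$ be smooth and compactly supported, and put $\chi(u,t)=\psi(t)\varphi(F_\pi(u,t))$. Then $\chi$ is smooth near $E$, we have $|\chi|\le1$, and on $E$
\[
V\cdot\nabla\chi=\psi'(t)\,\varphi(F_\pi(u,t)).
\]
For $\alpha>0$, let $E^\alpha$ be the part of $E$ on which all entries of $DF$ have absolute value at most $\alpha$. On $E^\alpha$ the gradient of $\chi$ is bounded, so Fubini's theorem gives
\begin{equation}\label{eq:layers}
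\int_{E^\alpha}\psi'(t)\,\varphi(F_\pi)\,du\,dt=\sum_{i=1}^{m+1}\int_0^{2^m}\Big(\int_{E^\alpha\cap\{V_i>r\}}\partial_i\chi-\int_{E^\alpha\cap\{V_i<-r\}}\partial_i\chi\Big)\,dr .
\end{equation}
The sets in the inner integrals are tame, with $\alpha$ and $r$ as coefficients. Each meets a line in direction $i$ in at most $M=2^{\poly(s)}$ intervals. Over each interval, the integral of $\partial_i\chi$ is a difference of two limits of $\chi$, and so has absolute value at most $2$. The other coordinates range over a unit cube. Hence~\eqref{eq:layers} has absolute value at most $K_0=4(m+1)2^mM$. Letting $\alpha\to\infty$ on the left, by dominated convergence, gives $|\int\psi'H\,dt|\le K_0$. So the distributional derivative of $H$ is a measure of norm at most $K_0$.

\emph{Pointwise variation.} After increasing $M$, the set $E$ is a union of sign conditions of at most $M$ nonzero polynomials in $(u,t)$ of degree at most $M$. Call $t_0$ exceptional if one of them vanishes identically on $\R^m\times\{t_0\}$. There are at most $M^2$ exceptional values.

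Suppose $t_0$ is not exceptional. For almost every $u$, none of the polynomials vanishes at $(u,t_0)$, so membership of $(u,t)$ in $E$ is constant for $t$ near $t_0$. By dominated convergence, $H$ is continuous at $t_0$.

On an open interval where a function is continuous, its pointwise variation equals the norm of its distributional derivative. So the intervals between exceptional values contribute at most $K_0$ in total. Since $|H|\le1$, each exceptional value contributes at most $4$ more. Take $K=K_0+4M^2$.
\end{proof}

\begin{lemma}[Injectivity on most cubes]\label{lem:inj}
Fix $S$ and $z\in[0,1)^n$. Let $X=\{u\in[0,1)^m:S(u,z)=S\}$ and $f(u)=F(u,z)$. Then $f$ is injective on $X\cap Q$ for all but a fraction $2^{\poly(s)}h$ of the grid cubes $Q$ of mesh $h$.
\end{lemma}

\begin{proof}
For $i\le m$, the set $\Gamma_i=\{(f(u),u_i):u\in X\}\subseteq\R^m\times\R$ is tame. So it is a union of sign conditions of a family $\mathcal P_i$ of $2^{\poly(s)}$ polynomials of degree $2^{\poly(s)}$. We may close $\mathcal P_i$ under differentiation in the last variable without losing these bounds.

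Fix $y$. The set $X\cap f^{-1}(y)$ is finite, because on each branch it is semialgebraic and consists of isolated points. So the fibre of $\Gamma_i$ over $y$ is finite. This fibre is a union of sign conditions of the univariate family $\mathcal P_i(y,\cdot)$. By (F3), each nonempty sign condition in that union is a single point. Consequently, a point $u\in X$ is determined by $f(u)$ together with the signs of $p(f(u),u_i)$ for all $i\le m$ and $p\in\mathcal P_i$.

For each $i$, each $p\in\mathcal P_i$ and each sign, the set of $u\in X$ at which $p(f(u),u_i)$ has that sign is tame. There are $2^{\poly(s)}$ such sets. All of them are therefore unions of sign conditions of one family of $2^{\poly(s)}$ polynomials in $u$ of degree $2^{\poly(s)}$. If this family has constant signs on $Q$, then $f$ is injective on $X\cap Q$. Lemma~\ref{lem:grid} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
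For a function on $[0,1)$ of pointwise variation at most $K$, the left Riemann sum of mesh $h$ is within $Kh$ of the integral. Apply this to the function $H$ of Lemma~\ref{lem:bv}, one coordinate at a time, and take the supremum over $\varphi$. Smooth compactly supported functions suffice to compute the norm, so
\[
\Big\|\int_{[0,1)^n}\nu^{\pi,S}_z\,dz-h^n\sum_z\nu^{\pi,S}_z\Big\|\le nKh,
\]
where the sum is over $z\in\{0,h,\dots,1-h\}^n$. There are $2^{\poly(s)}$ pairs $(\pi,S)$. By~\eqref{eq:slices}, the law of $F(\omega)$ is within $2^{\poly(s)}h$ of the measure $h^n\sum_{\pi,S,z}\nu_z^{\pi,S}$.

By the change-of-variables formula on each branch, this measure has density $h^n\sum_c\tilde w_c$, where
\[
\tilde w_c(y)=\sum_{\omega\in c:\ S(\omega)=S_c,\ F(\omega)=y}\frac1{J(\omega)} .
\]
We have $0\le w_c\le\tilde w_c$ and $\int\tilde w_c\le h^m$. Moreover, $w_c=\tilde w_c$ whenever $F$ is injective on $\{\omega\in c:S(\omega)=S_c\}$. For fixed $S$ and $z$, Lemma~\ref{lem:inj} shows that this fails for at most $2^{\poly(s)}h^{1-m}$ faces. There are at most $2^Nh^{-n}$ pairs $(S,z)$. Hence $h^n\sum_c\int(\tilde w_c-w_c)\le2^{\poly(s)}h$, and the theorem follows.
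\end{proof}

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

We choose $h$, $\tau$ and $h'$ in this order, each as a power of two.

\emph{Choice of $h$.} Let $\rho_i$ be the density of $F_i(\omega)$, and put $\tilde\rho_i=h^nW_i$. By Theorem~\ref{thm:density} we can choose $h$ so that $\int|\rho_i-\tilde\rho_i|\le\gamma/(12\bar\kappa)$ for all $\theta$. We have $\tilde\rho_1g_\kappa=(\tilde\rho_1-\kappa\tilde\rho_2)_+$ and $0\le g_\kappa\le1$. With (D1) this gives
\begin{equation}\label{eq:mean}
\Big|\int\rho_1g_\kappa-d_\kappa(\theta)\Big|\le(2+\kappa)\frac{\gamma}{12\bar\kappa}\le\frac\gamma4 .
\end{equation}

\emph{Choice of $\tau$.} Suppose $W_1(y)>0$. Capping the ratios $w^i_c/w^*$ at $Z$ does not change $g_\kappa(y)$. Indeed, the ratios for $i=1$ are at most $1$ and sum to at most $Z$, so if a ratio for $i=2$ is capped, the value is $0$ both before and after.

The function $(1-\kappa P_2/P_1)_+$ on $P_1\ge1$, $P_2\ge0$ is $1$-Lipschitz in $P_1$ and $\kappa$-Lipschitz in $P_2$. Rounding changes each $P_i$ by at most $Z\tau$ and keeps $P_1\ge1$. So $\tau\le\gamma/(16\bar\kappa Z)$ gives $|g_\kappa-\hat g_\kappa|\le\gamma/8$, which proves (1).

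The type determines $\hat g_\kappa$ for the following reasons. We have $w^1_c=0$ exactly when $w^1_c\ge2w^1_c$. The comparisons with $r=1$ identify a face that attains $w^*$. The comparisons against that face give the rounded ratios.

\emph{Choice of $h'$.} The comparison $w^i_c(y)\ge r\,w^1_{c'}(y)$ is equivalent to
\[
\forall t>0.\ \big(w^1_{c'}(y)\ge t\ \Rightarrow\ w^i_c(y)\ge rt\big).
\]
With $y=F_1(\omega)$, this is a formula in $(\theta,\omega)$ of length $\poly(\ell)$, with bounded degree and a bounded number of blocks. There are $2^{\poly(\ell)}$ comparisons. By (F1), for fixed $\theta$ the type of $F_1(\omega)$ is determined by the signs of $2^{\poly(\ell)}$ polynomials in $\omega$ of degree $2^{\poly(\ell)}$. These bounds depend on neither $\theta$ nor $h'$.

By Lemma~\ref{lem:grid} we can choose $h'$ so that, for all $\theta$, this type is constant on all but a fraction $\gamma/4$ of the cubes of mesh $h'$. Since $0\le\hat g_\kappa\le1$, we get $|\Delta_\kappa(\theta)-\int\rho_1\hat g_\kappa|\le\gamma/4$. Together with~\eqref{eq:mean} and $|g_\kappa-\hat g_\kappa|\le\gamma/8$, this proves (2).

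Substituting the points $a\in\cA$ for $\omega$ gives the formulas in (3). By (F1), the pattern is determined by the signs of $2^{\poly(\ell)}$ polynomials in $\theta$ of degree $2^{\poly(\ell)}$. The bound on the number of patterns follows from (F2). \qed

\section{Proofs for Section~\ref{sec:algo}}\label{app:algo}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Each sign condition in Step 4 determines admissibility and the pattern. So the algorithm returns the maximum of $\Delta_\kappa$ over admissible $\theta$, up to a rounding error of $\gamma$. By Theorem~\ref{thm:formula} and Lemma~\ref{lem:circuit}, the result is within $3\gamma$ of $\delta_\cC(\kappa)$.

The output of Step 3 has exponential length, and by (F1) each of its bits is computable in polynomial space. Its polynomials have polynomially many variables, and their number, degrees and coefficient lengths are at most exponential. By (F2), each sign in each nonempty sign condition is then computable in polynomial space, recomputing input bits on demand. Step 4 needs only loops over sign conditions, grid points, faces, thresholds and atoms of formulas. Its counters and running sums have polynomially many bits.

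For the second claim, use (F2) to find a point $\theta$ in a maximizing sign condition. Then $d_\kappa(\theta)$ is within $4\gamma$ of the supremum of $d_\kappa$ over admissible triples. By Lemma~\ref{lem:circuit}, its two inputs have divergence at least $\delta_\cC(\kappa)-6\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $X$ be the number of pairs with $p_c\ge U(c,j)$, and let $\bar X$ be its mean. Both depend on $p$ only through the rounded vector. We have
\[
\min(1,p_c/2)-2^{-B}\le\Pr[U(c,j)\le p_c]\le p_c/2 .
\]
So $\sum_cp_c\ge1+\xi$ implies $\bar X\ge(1+\xi/2)L$, and $\sum_cp_c\le1-\xi$ implies $\bar X\le(1-\xi)L$. In either case, a wrong outcome requires $|X-\bar X|\ge A$, where $A=(\xi/3)\max(\bar X,L)$.

For a sum of $k$-wise independent variables in $[0,1]$, with $k\ge4$ even, Bellare and Rompel~\cite{BR94} prove
\[
\Pr\big[|X-\bar X|\ge A\big]\le8\Big(\frac{k\bar X+k^2}{A^2}\Big)^{k/2}.
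\]
Here the fraction is at most $18k/(\xi^2L)\le1/4$, so the probability is at most $8\cdot2^{-k}$. A union bound over the rounded vectors completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sentence}]
\emph{Choice of the hash functions.} We apply Lemma~\ref{lem:hash} twice, each time with the least admissible $B$.

For $U$, take the vectors $(w_c(y)/t)_c$, as $x$ and $y$ range over all real vectors and $\sigma,t$ over all positive reals. The rounded vector is determined by the statements $w_c(y)\ge tv$, where $v$ ranges over the $2^B$ possible values of $U$. These are $2^{\poly}$ existential formulas in $(x,\sigma,y,t)$, each of polynomial size. By (F1) and (F2), $\Lambda=2^{\poly}$.

For $U'$, take the vectors
\[
p^\theta=\big(\hat g_\kappa(y_a)/\lambda\big)_{a\in\cA}\qquad\text{and}\qquad q^\theta=\big((\hat g_{\bar\kappa}(y_a)-3\gamma)_+/\lambda\big)_{a\in\cA}
\]
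for all admissible $\theta$. They depend only on the pattern, so again $\Lambda=2^{\poly}$.

In both cases $\Lambda$ does not depend on $k$ or $L$. So polynomially large $k$, $L$ and $L'$ make the total failure probability at most $2^{-r}$. A $k$-wise independent function is given by a random polynomial of degree below $k$ over a large enough field of characteristic two, with values truncated to $B$ bits. A Boolean circuit of polynomial size evaluates it.

\emph{Form of the sentence.} Faces, grid points and indices are encoded by real variables restricted to $\{0,1\}$. Gate values of circuits are quantified existentially, and become universal under the negation of $\Heavy_2$. No existential quantifier lies in the scope of a universal one. So $\Psi$ is an $\exists\forall$ sentence of polynomial size.

Assume from now on that both applications of Lemma~\ref{lem:hash} succeed. Then, for all admissible $\theta$, all $y$ and all $t>0$,
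\begin{equation}\label{eq:heavy}
W_i(y)\ge(1+\xi)t\ \Longrightarrow\ \Heavy_i(y,t)\ \Longrightarrow\ W_i(y)>(1-\xi)t .
\end{equation}

\emph{The predicate $\Loss$.} We claim that for $v>0$,
\begin{equation}\label{eq:loss}
g_{\bar\kappa}(y_a)>v\ \Longrightarrow\ \Loss(a,v)\ \Longrightarrow\ g_\kappa(y_a)>v .
\end{equation}
Write $W_i$ for $W_i(y_a)$. If $\Loss(a,v)$ holds with witness $t$, then~\eqref{eq:heavy} gives $W_1>(1-\xi)t$ and
\[
W_2<\frac{(1+\xi)(1-v)t}{\kappa_1}=\frac{(1-\xi)(1-v)t}{\kappa}<\frac{(1-v)W_1}\kappa .
\]
This is the second implication.

If $g_{\bar\kappa}(y_a)>v$, then $v<1$, $W_1>0$ and $W_2<(1-v)W_1/\bar\kappa$. Take any
\begin{equation}\label{eq:t}
t\in\big[W_1/(1+\xi)^2,\ W_1/(1+\xi)\big].
\end{equation}
Then $\Heavy_1(y_a,t)$ holds. Since $\xi=\eta/12\le1/12$, we have $(1+\xi)^3\le(1+\eta)(1-\xi)^2$, and so
\[
W_2<\frac{(1+\xi)^2(1-v)t}{\bar\kappa}\le\frac{(1-\xi)(1-v)t}{\kappa_1}.
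\]
By~\eqref{eq:heavy}, $\Heavy_2(y_a,(1-v)t/\kappa_1)$ fails. This proves the first implication.

\emph{Soundness.} Suppose $\Psi$ holds with witness $\theta$. By~\eqref{eq:loss} and Theorem~\ref{thm:formula}(1), each of its $L'$ pairs satisfies $\hat g_\kappa(y_a)\ge\lambda U'(a,j)$. So $p^\theta$ is $U'$-heavy, which gives
\[
\Delta_\kappa(\theta)>(1-\xi)(1+\eta/2)\delta\ge(1+3\eta/8)\delta .
\]
By Theorem~\ref{thm:formula}(2) and Lemma~\ref{lem:circuit}, the two inputs of $\theta$ have divergence at least $\Delta_\kappa(\theta)-2\gamma>\delta$.

\emph{Completeness.} Suppose $\delta_\cC(\bar\kappa)>(1+\eta)\delta$. By the same two results, some admissible $\theta$, with $\sigma$ as small as we wish, has $\Delta_{\bar\kappa}(\theta)>(1+\eta)\delta-2\gamma$. Since $\gamma\le\eta\delta/16$,
\[
\sum_aq^\theta_a\ \ge\ \frac{(1+\eta)\delta-5\gamma}{(1+\eta/2)\delta}\ \ge\ \frac{1+11\eta/16}{1+\eta/2}\ \ge\ 1+\xi .
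\]
So $q^\theta$ is $U'$-heavy. Each of the $L'$ pairs that witness this has $g_{\bar\kappa}(y_a)\ge\lambda U'(a,j)+2\gamma$. By~\eqref{eq:loss}, these pairs satisfy $\Psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Call a rational number or vector \emph{short} if it has polynomial bit length. We use the circuit $G$ and the grids from Lemma~\ref{lem:circuit} and Theorem~\ref{thm:formula}.

\begin{lemma}\label{lem:short}
For a linear instance there is $\sigma_0=2^{-\poly}$ such that every admissible $\theta$ with $\sigma\le\sigma_0$ has the same pattern as some short admissible $\theta'$.
\end{lemma}

\begin{proof}
On a branch $\pi$ we have $F(\omega)=A_\pi\omega'+A'_\pi x+e_\pi+\sigma\omega''$, and $B_\pi$ is given by affine inequalities in $(x,\omega')$. All coefficients are short. Every minor of $DF=[A_\pi\mid\sigma I]$ has the form $q\sigma^k$, where $q$ is the corresponding minor of $[A_\pi\mid I]$ and is short.

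The entries compared when a pivot is chosen are minors divided by a common minor. So every pivot choice, and every comparison of two nonzero weights in a type, reduces to comparisons of $|q|\sigma^k$ with $r|q'|\sigma^{k'}$ for short $q,q',r$. For a suitable $\sigma_0=2^{-\poly}$, the outcomes are constant on $(0,\sigma_0]$. In that range the pivot set depends only on the branch, and we write it as $S_\pi$. The pattern is then determined by which of the following statements hold, for $i\in\{1,2\}$, $a\in\cA$, and $\pi,c$ with $S_c=S_\pi$:
\begin{equation}\label{eq:cross}
\text{some $\omega\in c$ follows $\pi$ on input $x^i$ and satisfies }F_i(\omega)=F_1(a).
\end{equation}

The branch followed by $(x^1,a)$ is determined by the signs of short affine forms in $x^1$. Given this branch, $F_1(a)$ is affine in $\theta$. Substitute $v=\sigma\omega''$. The constraints that define $c$ become affine in $(\sigma,\omega',v)$. The equation in~\eqref{eq:cross} becomes a square system in the $S_c$-coordinates of $(\omega',v)$. Its matrix is the constant invertible matrix $[A_\pi\mid I]_{S_c}$, and its right-hand side is affine in $\theta$. Its solution is therefore affine in $\theta$, with short coefficients.

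So all statements~\eqref{eq:cross} are determined by the signs of short affine forms in $\theta$. Add to these the forms in $\Phi$ and the forms $\sigma$ and $\sigma_0-\sigma$. The sign condition of $\theta$ is a feasible system of short linear inequalities. Such a system has a short solution, however many inequalities it contains~\cite[Chapter~10]{Sch86}. Strict inequalities are handled by maximizing a common slack variable bounded by $1$.
\end{proof}

\emph{Part (1).} Take $\gamma=2^{-b-3}$ and $\bar\kappa=\kappa$. By Lemma~\ref{lem:circuit}, some admissible $\theta$ with $\sigma\le\sigma_0$ has $d_\kappa(\theta)\ge\delta_\cC(\kappa)-2\gamma$. The short $\theta'$ of Lemma~\ref{lem:short} has the same value of $\Delta_\kappa$, so
\begin{equation}\label{eq:short}
d_\kappa(\theta')\ge\delta_\cC(\kappa)-4\gamma .
\end{equation}
By Lemma~\ref{lem:circuit} again, its two inputs have divergence at least $\delta_\cC(\kappa)-5\gamma$.

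\emph{Part (2).} Let $p$ be the polynomial bound on the bit length in Lemma~\ref{lem:short}. The inputs of $\mathcal B$ are pairs $(x,\sigma)$ of bit length at most $p$. Two of them are similar if they share the same $\sigma>0$ and satisfy $\Phi$. By~\eqref{eq:short} and Lemma~\ref{lem:circuit}, the supremum of $d_\kappa$ over these inputs is within $4\gamma$ of $\delta_\cC(\kappa)$.

The circuit $\mathcal B$ draws $\omega$ from a grid of mesh $h_2$, and returns $F(\omega)$ rounded down to a grid of mesh $h_1$. First suppose that $\omega$ is exactly uniform. The density of $F(\omega)$ is a mixture of uniform densities on cubes of side $\sigma\ge2^{-p}$. Averaging it over the cubes of mesh $h_1$ therefore changes it by at most $2mh_1/\sigma$ in $L^1$. The divergence between the two averaged densities equals that between the rounded outputs. By (D3), a suitable $h_1=2^{-\poly}$ keeps it within $\gamma$ of $d_\kappa$.

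For short inputs, $F$ is bounded by $2^{\poly}$. So the rounded output is determined by the signs of $2^{\poly}$ affine forms in $\omega$. By Lemma~\ref{lem:grid} and (D3), a suitable $h_2=2^{-\poly}$ changes the divergence by at most another $\gamma$. The total error is at most $6\gamma$, and $\mathcal B$ computes only with short numbers.

\emph{Part (3).} Take the sentence $\Psi$ of Theorem~\ref{thm:sentence}. Restrict $\theta$, the thresholds $t$ and the points $\omega$ to short rationals, and compute the gate values instead of quantifying them. The result is a $\Sigma_2^p$ predicate.

For short $\theta$, any point $\omega$ that witnesses a lower bound on $w^i_c(y_a)$ solves a nonsingular linear system with short coefficients, and so is short. With a large enough polynomial bound on the length of these points, the restriction does not change the truth value of $\Heavy_i(y_a,t)$. Hence the restricted sentence implies $\Psi$, and soundness is preserved.

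In the completeness proof, take $\sigma\le\sigma_0$ and replace $\theta$ by a short triple with the same pattern. Each nonzero $W_1(y_a)$ then lies between $2^{-\poly}$ and $2^{\poly}$, so the interval~\eqref{eq:t} contains a short $t$. Completeness is therefore preserved too. The standard translation of a $\Sigma_2^p$ predicate into a quantified Boolean formula finishes the proof. \qed

\end{document}
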